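# Weisfeiler and Leman Go on a Budget: Maximal Expressivity Costs Θ(n²) ReLU Neurons per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with ReLU activations can match the Weisfeiler-Leman test on all graphs with at most $n$ nodes, but the number of neurons this takes has remained open. For unrestricted weights, the best known lower bound is logarithmic in $n$. We determine the answer up to a constant factor for sum-aggregation networks with one layer per iteration. Matching $k$ iterations takes $\Theta(\log n)$ neurons for $k=1$, $\Theta(n)$ for $k=2$, and $\Theta(kn^2)$ for $3\le k\le n/20$. In the last range, a worst-case dataset of $N\ge n^2$ graphs takes $\Theta(k\min\{\log N,n^2\})$ neurons. Our lower bound counts activation patterns: every input selects a pruning mask of a ReLU network, and a network with too few masks cancels a difference between two graphs. The matching upper bound is a sparse random network. It also reduces the cost of randomized simulation from polylogarithmic to an optimal $O(\log n)$ parameters per layer.

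## 1. Introduction

Graph neural networks (GNNs) learn from molecules, social networks and other relational data by passing messages along edges. Their ability to tell graphs apart is bounded by the Weisfeiler-Leman test (1-WL), and architectures such as the Graph Isomorphism Network (GIN) attain this bound (Xu et al., 2019; Morris et al., 2019). With ReLU activations, however, the networks that attain it grow with the graphs. Grohe (2021) asked whether this growth is necessary and called for a study of network size. Aamand et al. (2022) posed the quantitative problem: what is the smallest GNN that simulates 1-WL?

In practice, one set of weights has to serve a whole collection of graphs. The relevant cost is therefore that of separating all 1-WL distinguishable pairs in the collection at once. Existing bounds on the number of neurons nearly match for a single pair of graphs. For all graphs of a given order, they are exponentially far apart.

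We close this gap with an argument that has a parallel in work on the lottery ticket hypothesis (Frankle & Carbin, 2019). Kummer et al. (2025) analyze a pruned GNN through the differences between inputs that survive its mask. A mask that cancels a difference can destroy it irrecoverably. A random sparse layer cancels a given difference with exponentially small probability, so a union bound over a dataset costs only a logarithm. Their theory assumes smooth injective activations and does not ask how small a network can be. The parallel is that a ReLU network prunes itself: each input switches off some neurons and leaves an affine map. Analyzing these masks leads to matching lower and upper bounds, which, like the bound of Kummer et al., are logarithmic in the size of the dataset.

### 1.1. Related Work

Xu et al. (2019) obtain maximal expressivity from universal approximation, which can require exponential size. Morris et al. (2019) give networks of polynomial size whose weights depend on the input graph. Closest to our work, Aamand et al. (2022) use small-bias generators to build a random network with $\operatorname{polylog}(n)$ parameters per layer, which fails on a given input with probability $1/\operatorname{poly}(n)$. They also prove that one iteration with integer messages needs $\Omega(\log n)$ ReLU units.

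Khalife & Basu (2023) show that no fixed GNN with piecewise polynomial activations and a fixed number of layers matches two iterations on all graphs. Amir et al. (2023) show that sums of piecewise linear features are not injective on multisets, because they cancel inside a linear region. Davidson & Dym (2025) nest such cancellations in trees to bound the stability of GNNs. Our lower bounds use the same elementary cancellation. What is new is a construction that offers $2^{\Omega(n^2)}$ opportunities for it in each layer from the third on.

A second line of work measures communication. Loukas (2020) shows that communication capacity must grow quadratically to distinguish connected graphs. Cui et al. (2026) show that, for deterministic simulation of one iteration, the product of depth, message width and precision must be at least linear in the number of edges. These results do not bound the number of neurons when precision is unrestricted, since one real number can carry an entire graph. Indeed, with analytic non-polynomial activations one neuron per layer suffices (Amir et al., 2023; Bravo et al., 2024). Under Schanuel's conjecture this holds for the sigmoid even with integer weights (Kojelis & Lutz, 2026).

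### 1.2. Contribution

We raise the lower bound for maximal expressivity from $\Omega(\log n)$ to $\Omega(n^2)$ neurons in every layer from the third on. The bound allows arbitrary real weights, embedding dimensions and MLP depths. We match it with a GIN that has two-dimensional embeddings and MLPs of constant width. The two results also give the optimal dependence on the size of a dataset and on the failure probability of a random network. Finally, we settle the cases of one and two iterations and prove lower bounds for networks with more layers than iterations.

## 2. Preliminaries

Graphs are finite, simple, undirected and unlabeled. We write $\mathcal G_n$ for the graphs with at most $n$ nodes, $\mathcal N(v)$ for the neighborhood of $v$, and $G+H$ for disjoint union. Logarithms are to base 2.

**The Weisfeiler-Leman algorithm.** All nodes start with the same color $c^{(0)}$. Iteration $t$ sets
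$$c^{(t)}(v)=\mathrm{Hash}\big(c^{(t-1)}(v),\{\!\{c^{(t-1)}(u)\mid u\in\mathcal N(v)\}\!\}\big),$$
where $\mathrm{Hash}$ is injective and shared by all graphs. We write $G\not\simeq_{\mathrm{WL}^{(k)}}H$ if the multisets of colors of $G$ and $H$ differ at iteration $k$.

**From MLPs to graph neural networks.** An *MLP* is any feed-forward ReLU network with real weights and affine outputs. Skip connections are allowed. A *neuron* is one ReLU unit. An $L$-layer GNN $\Phi$ starts from $\mathbf h_v^{(0)}=1$ and computes
$$\mathbf h_v^{(t)}=\mathrm{MLP}^{(t)}\Big(\mathbf h_v^{(t-1)},\sum_{u\in\mathcal N(v)}\mathbf h_u^{(t-1)}\Big),\qquad \Phi(G)=\Big\Vert_{t=0}^{L}\ \sum_{v\in V(G)}\mathbf h_v^{(t)},\tag{1}$$
where $\Vert$ denotes concatenation. In a GIN, the MLP reads only $(1+\epsilon)\mathbf h_v^{(t-1)}+\sum_u\mathbf h_u^{(t-1)}$. We write $s_t$ for the number of neurons of $\mathrm{MLP}^{(t)}$. By induction, $\mathbf h_v^{(t)}$ is a function of $c^{(t)}(v)$.

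**Masks.** The *mask* of an input to an MLP with $s$ neurons is the vector in $\{0,1\}^s$ that records which neurons have positive pre-activation. On inputs with a given mask, the MLP agrees with a single affine map, obtained by pruning the inactive neurons and replacing the other ReLUs by the identity. These inputs are described by linear inequalities, so they form a convex set.

## 3. Expressivity and Network Size

**Definition 3.1 (Cost of Expressivity).** A GNN $\Phi$ is *$k$-expressive* on a dataset $D$ if $G\not\simeq_{\mathrm{WL}^{(k)}}H$ implies $\Phi(G)\ne\Phi(H)$ for all $G,H\in D$. Let $S_k(D)$ be the least total number of neurons of a $k$-layer GNN that is $k$-expressive on $D$.

The network may be tailored to $D$. All proofs are in Appendix A.

**Theorem 3.2 (Size of Maximally Expressive GNNs).** *For all sufficiently large $n$, all $3\le k\le n/20$ and all $N\ge n^2$,*
$$\max_{D\subseteq\mathcal G_n,\ |D|\le N}S_k(D)=\Theta\big(k\min\{\log N,\,n^2\}\big),$$
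*with absolute constants. In particular, $S_k(\mathcal G_n)=\Theta(kn^2)$. The same bounds hold if non-zero weights are counted instead of neurons.*

The next two subsections give the lower and the upper bound in stronger forms.

### 3.1. Critical Masks

Suppose a node receives messages about an object $X$ from one side and an object $Y$ from the other. If they reach it for the first time in the current layer, its input has the form $f(X)+g(Y)$. Every affine map $\Lambda$ satisfies
$$\Lambda(f_0+g_0)+\Lambda(f_1+g_1)=\Lambda(f_0+g_1)+\Lambda(f_1+g_0).\tag{2}$$
This yields a necessary condition.

**Criterion 1.** *For the sum of two outputs of an MLP to reveal how $X_0,X_1$ are paired with $Y_0,Y_1$, the four inputs $f(X_a)+g(Y_b)$ must not all have the same mask.*

We encode $X$ and $Y$ as binary matrices with $\Theta(n^2)$ entries. The masks then color the pairs $(X,Y)$, and Criterion 1 forbids monochromatic $2\times2$ rectangles. This requires $2^{\Omega(n^2)}$ masks. Paths of suitable lengths place the cancellation in a chosen layer and prevent later layers from repairing it.

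**Theorem 3.3 (Every Layer Needs Many Masks).** *Let $n\ge176$, $3\le k\le n/20$ and $m=\lfloor n/176\rfloor$.*

*(a) For each integer $2\le q\le2^{m^2}$ there is a dataset $D\subseteq\mathcal G_n$ with $|D|\le2kq^4$ such that every $k$-layer GNN that is $k$-expressive on $D$ satisfies*
$$s_t\ge\tfrac13(\log q-1)\qquad\text{for all }3\le t\le k.$$

*(b) Let $3\le t\le k$. Suppose a random $k$-layer GNN has at most $s$ neurons in layer $t$ and separates each fixed pair $G\not\simeq_{\mathrm{WL}^{(k)}}H$ in $\mathcal G_n$ with probability at least $1-p$. Then*
$$s\ge\tfrac13\log\frac1{p+2^{1-m^2}}.$$

### 3.2. A Sparse Network of Optimal Size

For the upper bound, we make the mask of an input spell out its binary digits. Each digit equal to one routes the computation through a random rotation of the plane, so the output is the product of the random weights along the selected path. Distinct inputs give distinct monomials in these weights. A difference between two neighborhoods is then a sparse non-zero polynomial. Such a polynomial is unlikely to be small, so the outputs can be rounded and their length does not grow from layer to layer.

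**Theorem 3.4 (Sparse Random Simulation).** *Let $n\ge2$, $k\ge1$, $0<p\le1/2$ and $b=\log(nk/p)$. There is a random $k$-layer GIN with two-dimensional embeddings in which each MLP has constant width, $O(b)$ neurons and $O(b)$ non-zero parameters. The parameters are dyadic rationals with $O(b)$ bits. For any $G,H\in\mathcal G_n$, the following hold simultaneously with probability at least $1-p$:*

1. *All embeddings in $G$ and $H$ are pairs of $O(b)$-bit integers.*
2. *For all $t\le k$ and all nodes $v,w$ of $G+H$, we have $\mathbf h_v^{(t)}=\mathbf h_w^{(t)}$ if and only if $c^{(t)}(v)=c^{(t)}(w)$.*
3. *If $G\not\simeq_{\mathrm{WL}^{(k)}}H$, then $\Phi(G)\ne\Phi(H)$.*

For polynomial $k$ and $1/p$, this is $O(\log n)$ parameters per layer. By Theorem 3.3(b), the size is optimal whenever $3\le k\le n/20$ and $2^{-n^2}\le p\le1/n$.

### 3.3. Additional Layers and Edge Cases

**Additional layers.** A network might try to save neurons by using more layers than the test has iterations. Counting masks limits this saving as well.

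**Theorem 3.5 (Lower Bounds for Deeper Networks).** *Let $\Phi$ have $L$ layers and $s$ neurons in total.*

*(a) Let $n,k,m$ be as in Theorem 3.3 and $k\le L\le2k-3$. If $\Phi$ is $k$-expressive on $\mathcal G_n$, then*
$$s\ge\frac{m^2-1}{6(L-k)+3}.$$

*(b) For any $L\ge1$, if $\Phi$ is $2$-expressive on $\mathcal G_n$, then*
$$s\ge\frac{n}{242\,(L+1)\,4^L}-1.$$

**One and two iterations.** The quadratic cost begins exactly at the third iteration.

**Proposition 3.6.** $S_1(\mathcal G_n)=\Theta(\log n)$ *and* $S_2(\mathcal G_n)=\Theta(n)$.

Together with Theorem 3.5(b), this shows that two iterations cost $\Theta(n)$ neurons at every fixed depth $L\ge2$. For ReLU, this is a sharp graph-level counterpart of the impossibility theorem of Khalife & Basu (2023).

### 3.4. Generality and Limitations

The lower bounds use unlabeled graphs, so they persist when labels are allowed. They extend to leaky ReLU, which is one ReLU plus a skip connection. They concern the update rule (1) and do not cover attention or global aggregation between layers.

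Theorem 3.2 counts networks with one layer per iteration. We do not determine the optimum when the number of layers is unrestricted, nor the value of $S_k(\mathcal G_n)$ for $k>n/20$. Our upper bounds use deep MLPs, and those in Proposition 3.6 also use very large weights. All results concern the worst case, and we report no experiments.

## 4. Conclusion

Treating activation patterns as pruning masks determines the size of maximally expressive ReLU GNNs. From three iterations on, a worst-case dataset of $N\ge n^2$ graphs costs $\Theta(\log N)$ neurons per layer, until the cost saturates at $\Theta(n^2)$. Since the lower bound holds for all weights, neither training nor pruning can go below it, and sparse random networks already attain it. The main remaining question is how much can be saved by using many more layers than iterations.

## Impact Statement

This work is theoretical. It identifies a limit on how far ReLU GNNs can be compressed while retaining a guarantee of expressivity.

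## References

Aamand, A., Chen, J. Y., Indyk, P., Narayanan, S., Rubinfeld, R., Schiefer, N., Silwal, S., and Wagner, T. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

Amir, T., Gortler, S. J., Avni, I., Ravina, R., and Dym, N. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

Bravo, C., Kozachinskiy, A., and Rojas, C. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.

Cui, G., Guo, Y., Wei, Z., and Su, H.-H. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? *NeurIPS*, 2026. arXiv:2410.01308.

Davidson, Y. and Dym, N. On the Hölder stability of multiset and graph neural networks. *ICLR*, 2025.

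Erdős, P. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 1964.

Frankle, J. and Carbin, M. The lottery ticket hypothesis: Finding sparse, trainable neural networks. *ICLR*, 2019.

Grohe, M. The logic of graph neural networks. *LICS*, 2021.

Khalife, S. and Basu, A. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.

Kojelis, D. and Lutz, C. Constant-depth rational-weight GNNs and their connection to Schanuel's conjecture. arXiv:2610.16993, 2026.

Kővári, T., Sós, V. T., and Turán, P. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 1954.

Kummer, L., Moustafa, S., Ehrlich, A., Bause, F., Suess, N., Gansterer, W. N., and Kriege, N. M. Weisfeiler and Leman go gambling: Why expressive lottery tickets win. *ICML*, 2025.

Loukas, A. How hard is to distinguish graphs with graph neural networks? *NeurIPS*, 2020.

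Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. *AAAI*, 2019.

Volder, J. E. The CORDIC trigonometric computing technique. *IRE Transactions on Electronic Computers*, 1959.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? *ICLR*, 2019.

## A. Proofs

### A.1. Proof of Theorem 3.2

We deduce the theorem from Theorems 3.3 and 3.4.

There are at most $2^{n^2}$ isomorphism types in $\mathcal G_n$, so $D$ contains at most $N'=\min\{N,2^{n^2}\}$ of them. Apply Theorem 3.4 with $p=1/N'^2$. By a union bound over pairs of types, the network is $k$-expressive on $D$ with probability at least $1/2$. Since $nk\le N'$, it has $O(k\log N')$ neurons and non-zero weights.

Conversely, apply Theorem 3.3(a) with $q=\min\{2^{m^2},\lfloor N^{1/8}\rfloor\}$. Then $2kq^4\le n\sqrt N\le N$, and
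$$S_k(D)\ge\tfrac13(k-2)(\log q-1)=\Omega(k\log N').$$
A neuron without a non-zero incoming weight is constant and can be absorbed into the biases. The lower bound therefore also holds for non-zero weights. ∎

### A.2. Proof of Theorem 3.3

We first record two standard tools, then construct the graphs, and finally treat the last layer and the inner layers separately. The first tool is the counting argument of Kővári et al. (1954) and Erdős (1964).

**Lemma A.1 (Monochromatic Boxes).** *Let $\Omega$ be a finite non-empty set, and let $\kappa$ be a map on $\Omega^d$ with at most $K$ values. Choose $x_i^0,x_i^1\in\Omega$ for $1\le i\le d$ independently and uniformly. Then $\kappa$ is constant on $\prod_i\{x_i^0,x_i^1\}$ with probability at least $K^{1-2^d}$.*

*Proof.* We claim that a set $A\subseteq\Omega^d$ of density $\alpha$ contains the box with probability at least $\alpha^{2^d}$. This is clear for $d=1$. For $d>1$, let $\alpha'$ be the density of the set of $y\in\Omega^{d-1}$ such that both $(x_1^0,y)$ and $(x_1^1,y)$ lie in $A$. Then
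$$\mathbb E\alpha'=\mathbb E_y\big[\Pr\nolimits_x[(x,y)\in A]^2\big]\ge\alpha^2.$$
By induction and Jensen's inequality, the probability is at least $\mathbb E[\alpha'^{\,2^{d-1}}]\ge\alpha^{2^d}$. Summing over the level sets of $\kappa$ and using convexity gives at least $K\cdot K^{-2^d}$. ∎

By the *state* of a node in round $i$ we mean its color $c^{(i)}$ or its embedding $\mathbf h^{(i)}$ under a fixed GNN. Statements about states hold under either reading.

**Lemma A.2 (Locality).** *Let two graphs share a node set $W$, and let $\partial\subseteq W$. Suppose each node of $W\setminus\partial$ has the same neighbors in both graphs, all in $W$. If the states of each node of $\partial$ agree in the two graphs through round $i$, then the states of a node of $W$ at distance $\rho$ from $\partial$ agree through round $i+\rho$.*

*Proof.* Use induction on the round. A node at distance $\rho\ge1$ computes its state from the previous states of nodes of $W$ at distance at least $\rho-1$. ∎

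We also use a direct consequence of the injectivity of $\mathrm{Hash}$.

> **(P)** If a node has the same neighbors in two graphs, and exactly one of them has different round-$i$ colors in the two graphs, then the node has different round-$(i+1)$ colors.

**The gadget.** Let $\mathcal M=\{0,1\}^{m\times m}$, and let $J$ be the all-ones matrix. For $X\in\mathcal M$ form the $m\times(3m+1)$ matrix
$$X^+=[\,I\mid X\mid J-X\mid \mathbf 0\,].$$
The graph $B(X)$ has $m$ *row nodes*, $3m+1$ *column nodes* and $4m+2$ numbered *padding nodes*. Row $i$ is adjacent to column $j$ if $X^+_{ij}=1$. Column $j$ is also adjacent to the initial segment of padding nodes that makes its degree exactly $m+1+j$. There are no other edges.

The gadget has $8m+3\le11m$ nodes. Every row has $m+1$ neighbors. The degrees of the neighbors of row $i$ determine both $i$ and the $i$-th row of $X$.

**The bridge.** For $t\ge3$, the graph $K_t(X,Y)$ consists of $B(X)$, $B(Y)$ and a path $w_1,\dots,w_{2t-5}$. The node $w_1$ is joined to all rows of $B(X)$, and $w_{2t-5}$ is joined to all rows of $B(Y)$. The middle node $w_{t-2}$ is the *hub*. It has distance $t-2$ from both sets of rows.

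**Lemma A.3 (Timing).** *Let a graph contain $K_t(X,Y)$, attached to the rest at most through the hub. Vary $X$ and keep everything else fixed.*

*(i) A node outside $B(X)$ at distance $\rho$ from its rows has states independent of $X$ through round $\rho+1$.*

*(ii) The round-$t$ color of the hub is an injective function of $X$.*

*The same holds for $Y$.*

*Proof.* Every row has degree $m+2$, so its states through round 1 do not depend on $X$. Apply Lemma A.2, with $\partial$ the rows of $B(X)$ and $W$ all nodes except the column and padding nodes of $B(X)$. This gives (i).

The degree of $w_1$ is fixed. Hence the multiset of round-2 colors of the rows determines $X$. By (i), the other neighbors of $w_1$ have fixed round-2 colors. So changing $X$ changes the round-3 color of $w_1$. By (P), (i) and induction, it changes the round-$(i+2)$ color of $w_i$ for all $i\le t-2$. ∎

Call a quadruple $(X_0,X_1,Y_0,Y_1)\in\mathcal M^4$ *proper* if $X_0\ne X_1$ and $Y_0\ne Y_1$. For a map $\kappa$ on $\mathcal M^2$, call it *$\kappa$-constant* if the four values $\kappa(X_a,Y_b)$ coincide.

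**Lemma A.4 (Last Layers).** *Let $3\le k\le L\le2k-3$. To each quadruple one can assign graphs $G,H$ with at most $88m+10k$ nodes such that:*

*(i) $G\not\simeq_{\mathrm{WL}^{(k)}}H$ for every proper quadruple.*

*(ii) For each $L$-layer GNN $\Phi$ there is a map $\kappa$ with at most $2^{(2(L-k)+1)(s_k+\dots+s_L)}$ values such that $\Phi(G)=\Phi(H)$ for every $\kappa$-constant quadruple.*

*Proof.* Put $K_{ab}=K_k(X_a,Y_b)$. These four graphs have a common node set of size at most $22m+2k$. Let
$$G=K_{00}+K_{11},\qquad H=K_{01}+K_{10}.$$
A node whose state is independent of $a$, or independent of $b$, contributes the same two states to $G$ as to $H$.

(i) Every node except the hub lies outside one of the gadgets, at distance at least $k-1$ from its rows. By Lemma A.3(i), these nodes contribute the same round-$k$ colors to $G$ and $H$. By Lemma A.3(ii), the color of the hub in $K_{00}$ differs from its colors in $K_{01}$ and $K_{10}$. So the two multisets differ.

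(ii) Call the $2(L-k)+1$ nodes within distance $L-k$ of the hub *central*. They lie on the path, because $L-k\le k-3$. Let $\kappa(X,Y)$ list the masks of all central nodes of $K_k(X,Y)$ in layers $k,\dots,L$. For a $\kappa$-constant quadruple, we show by induction on $i\le L$ that, for every node $v$,
$$\mathbf h_v^{(i)}(K_{00})+\mathbf h_v^{(i)}(K_{11})=\mathbf h_v^{(i)}(K_{01})+\mathbf h_v^{(i)}(K_{10}).\tag{3}$$

Every node lies outside one of the gadgets at distance at least $k-2$ from its rows. For a non-central node this distance can be taken to be at least $L-1$. Lemma A.3(i) thus gives (3) if $i<k$ or if $v$ is not central.

Otherwise, $v$ has the same neighbors in all four graphs. By induction, its four inputs to $\mathrm{MLP}^{(i)}$ satisfy the relation in (3). They share a mask, so one affine map is applied to all four, which preserves the relation. Summing (3) over $v$ gives $\Phi(G)=\Phi(H)$. ∎

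**Lemma A.5 (Inner Layers).** *Let $3\le t<k$. To each quadruple one can assign graphs $G,H$ with at most $88m+10k$ nodes such that:*

*(i) $G\not\simeq_{\mathrm{WL}^{(k)}}H$ for every proper quadruple.*

*(ii) For each $k$-layer GNN $\Phi$ there is a map $\kappa$ with at most $2^{s_t}$ values such that $\Phi(G)=\Phi(H)$ for every $\kappa$-constant quadruple.*

*Proof.* Put $\mu=k-t-1$ and $\lambda=\mu+k-1$. For $e,a\in\{0,1\}$, the graph $T_{ea}$ consists of the bridges $K_t(X_0,Y_e)$ and $K_t(X_1,Y_{1-e})$ and a path $r_0,\dots,r_{\lambda+a}$, where $r_0$ is joined to both hubs. Thus $e$ chooses the pairing of the matrices, and $a$ chooses the length of the path. Let
$$G=T_{00}+T_{11},\qquad H=T_{01}+T_{10}.$$
Each $T_{ea}$ has at most $44m+2(2t-5)+\lambda+2\le44m+5k$ nodes.

*Only $r_\mu$ matters.* Apply Lemma A.2 with $\partial=\{r_\lambda\}$, $i=0$, and $W$ all nodes except $r_{\lambda+1}$. A node of $W$ at distance $\rho$ from $r_\lambda$ has states independent of $a$ through round $\rho$. In particular, the nodes of the bridges and the nodes $r_i$ with $i<\mu$ have states independent of $a$ through round $k$.

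The node $r_0$ has distance $t-1$ from all rows. By Lemma A.3(i), its states through round $t$ do not depend on the matrices. By Lemma A.2, the states of $r_i$ are independent of $e$ through round $t+i$. This covers all rounds up to $k$ if $i>\mu$, and all rounds up to $k-1$ if $i=\mu$.

Hence, in each round up to $k$, every node contributes the same states to $G$ as to $H$, except possibly $r_\mu$ in round $k$.

*The hubs.* Place arbitrary matrices in the four gadgets, and consider the hub of a bridge $K_t(X,Y)$. By Lemma A.3(i), in round $t-1$:

- the states of the hub and of $r_0$ depend on no matrix;
- the states of the hub's neighbors on the side of $X$ depend only on $X$;
- the states of its neighbors on the side of $Y$ depend only on $Y$.

None of these states depends on $a$, since $\lambda\ge t$. So the round-$t$ color of the hub is a function $c(X,Y)$, and its input to $\mathrm{MLP}^{(t)}$ has the form $f(X)+g(Y)$. By symmetry, the same functions $c,f,g$ serve both hubs.

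(i) Changing $a$ changes the degree of $r_\lambda$. By (P) and the independence established above, it changes the round-$(i+1)$ color of $r_{\lambda-i}$ for $0\le i\le k-1$. So it changes the round-$k$ color of $r_\mu$.

By Lemma A.3(ii), $c(X_0,Y_0)$ differs from both $c(X_0,Y_1)$ and $c(X_1,Y_0)$. The round-$t$ color of $r_1$ is independent of $e$. Changing $e$ therefore changes the round-$(t+1)$ color of $r_0$. By (P), it changes the round-$(t+1+i)$ color of $r_i$ for $i\le\mu$, and hence the round-$k$ color of $r_\mu$.

The color of $r_\mu$ in $T_{00}$ thus differs from its colors in $T_{01}$ and $T_{10}$, which proves (i).

(ii) Let $\kappa(X,Y)$ be the mask of $f(X)+g(Y)$ in $\mathrm{MLP}^{(t)}$. For a $\kappa$-constant quadruple, identity (2) shows that the sum of the layer-$t$ embeddings of the two hubs is independent of $e$. So are the layer-$t$ embeddings of $r_0$ and $r_1$. Hence the embeddings of $r_0$ are independent of $e$ through layer $t+1$. By Lemma A.2, those of $r_\mu$ are independent of $e$ through layer $t+1+\mu=k$. So $r_\mu$ also contributes equally to $G$ and $H$. ∎

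**Completing the proof.** Our choice of $m$ and $k$ gives $88m+10k\le n$. For $t<k$ use the graphs of Lemma A.5, and for $t=k$ use those of Lemma A.4 with $L=k$. In both cases the graphs do not depend on the network, and $\kappa$ has at most $2^{s_t}$ values.

Fix $\Omega\subseteq\mathcal M$ with $|\Omega|=q$. By Lemma A.1 with $d=2$, a uniform quadruple from $\Omega^4$ is both $\kappa$-constant and proper with probability at least
$$8^{-s_t}-2/q.\tag{4}$$
Each such quadruple gives a pair that 1-WL distinguishes and $\Phi$ does not.

For (a), let $D$ contain the two graphs of every quadruple in $\Omega^4$, for every $3\le t\le k$. If $\Phi$ is $k$-expressive on $D$, then (4) is at most zero, so $s_t\ge(\log q-1)/3$.

For (b), take $\Omega=\mathcal M$ and average over the network. This gives $8^{-s}-2^{1-m^2}\le p$. ∎

### A.3. Proof of Theorem 3.4

The proof has two parts. We first analyze an ideal random process and then implement it with ReLUs. The analysis rests on a quantitative version of the folklore halving argument for sparse polynomials.

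**Lemma A.6 (Sparse Polynomials Are Rarely Small).** *Let $F$ be a non-zero multilinear polynomial with integer coefficients and at most $T$ monomials. Let its variables be independent and uniform on the complex unit circle. Then $\Pr[|F|\le\delta]\le T\sqrt\delta$ for all $\delta>0$.*

*Proof.* For real $r$ we have $|1+re^{i\theta}|^2=(r+\cos\theta)^2+\sin^2\theta\ge\sin^2\theta$. Since $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$, a uniform angle satisfies $\mathbb E|\sin\theta|^{-1/2}\le\int_0^1u^{-1/2}\,du=2$. By scaling and rotation, for complex $\alpha,\beta$ that are not both zero and uniform $\omega$,
$$\mathbb E\,|\alpha+\beta\omega|^{-1/2}\le2\max\{|\alpha|,|\beta|\}^{-1/2}.\tag{5}$$

We show $\mathbb E|F|^{-1/2}\le T$ by induction on $T$. A single monomial has $|F|\ge1$. Otherwise, some variable $\omega$ occurs in some but not all monomials. Write $F=F_0+\omega F_1$, where $F_0$ and $F_1$ are non-zero and do not involve $\omega$. One of them, say $F_j$, has at most $T/2$ monomials. Then (5) gives $\mathbb E|F|^{-1/2}\le2\,\mathbb E|F_j|^{-1/2}\le T$. Markov's inequality finishes the proof. ∎

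**The ideal process.** Identify $\mathbb R^2$ with $\mathbb C$. Choose

- $Q$ as the least power of two with $Q\ge1536\,n^7k^2/p^2$;
- $\ell$ as the least integer with $2^{\ell-1}\ge2nQ$;
- $\eta$ as the largest power of two with $\eta\le p/(16nk)$.

Then $\log Q$, $\ell$ and $\log(1/\eta)$ are $O(b)$.

Let $z\in\mathbb C$ have integer coordinates of absolute value less than $2nQ$. Add $2^{\ell-1}$ to both coordinates, and let $x(z)\in\{0,1\}^{2\ell}$ list the resulting binary digits. The map $x$ is injective.

For each layer $t$, draw $\omega_{t,1},\dots,\omega_{t,2\ell}$ uniformly from the unit circle and $\xi_t$ uniformly from $[0,1)$, all independently. Starting from $h_v^{(0)}=1$, define
$$z_v^{(t)}=n\,h_v^{(t-1)}+\sum_{u\in\mathcal N(v)}h_u^{(t-1)},\qquad \chi_v^{(t)}=\prod_{j=1}^{2\ell}\omega_{t,j}^{\,x_j(z_v^{(t)})},\qquad h_v^{(t)}=\big\lfloor Q\chi_v^{(t)}+(1+i)\xi_t\big\rfloor.$$
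The floor is taken in each coordinate, and the weight $n$ on the node itself is as in Bravo et al. (2024). The coordinates of $h_v^{(t)}$ are integers in $[-Q,Q]$, so the process is well defined on $\mathcal G_n$. Moreover,
$$|h_v^{(t)}-Q\chi_v^{(t)}|\le\sqrt2.\tag{6}$$

Fix $G,H\in\mathcal G_n$, and let $v,w$ range over the at most $2n$ nodes of $G+H$. Equal round-$t$ colors always give equal values of $z^{(t)}$ and $h^{(t)}$. Let $I_t$ be the event that distinct round-$t$ colors give distinct values of $z^{(t)}$. The event $I_1$ always holds, since $z_v^{(1)}=n+\deg v$.

Condition on the random choices of the layers before $t$, and suppose $I_t$ holds. Distinct round-$t$ colors then correspond to distinct monomials $\chi_v^{(t)}$ in the fresh variables $\omega_{t,j}$. Put $P_v=n\chi_v^{(t)}+\sum_{u\in\mathcal N(v)}\chi_u^{(t)}$. Since $\deg v<n$, the monomial of $v$ is the only one with coefficient at least $n$. Hence the polynomial $P_v$ determines $c^{(t+1)}(v)$. The following *test polynomials* are therefore non-zero:

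- $\chi_v^{(t)}-\chi_w^{(t)}$, whenever $c^{(t)}(v)\ne c^{(t)}(w)$;
- $P_v-P_w$, whenever $c^{(t+1)}(v)\ne c^{(t+1)}(w)$;
- $\sum_{v\in V(G)}\chi_v^{(t)}-\sum_{v\in V(H)}\chi_v^{(t)}$, if $G\not\simeq_{\mathrm{WL}^{(t)}}H$.

There are at most $2\binom{2n}2+1\le4n^2$ tests. Each has the form $F=\sum_va_v\chi_v^{(t)}$ with integers $a_v$ satisfying $\sum_v|a_v|\le4n$, and each has at most $2n$ monomials.

Say that a test *passes* if $|F|>6n/Q$. In that case (6) gives $\sum_va_vh_v^{(t)}\ne0$, since $4\sqrt2<6$. So if all tests pass, then $I_{t+1}$ holds, distinct round-$t$ colors have distinct values of $h^{(t)}$, and the layer-$t$ sums differ whenever $G\not\simeq_{\mathrm{WL}^{(t)}}H$.

By Lemma A.6 and a union bound over the first layer in which a test fails, the probability of any failure is at most
$$k\cdot4n^2\cdot2n\sqrt{6n/Q}\le p/2.$$

The numbers $Q\chi_v^{(t)}+(1+i)\xi_t$ have at most $4nk$ coordinates in total. Since $\xi_t$ is independent of $\chi_v^{(t)}$, each coordinate is within $\eta$ of an integer with probability $2\eta$. As $8nk\eta\le p/2$, with probability at least $1-p$ all tests pass and all these coordinates are more than $\eta$ away from the integers. Call this the *good event*.

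**The network.** We combine bit extraction (Bartlett et al., 1998) with rotations controlled by bits, a device familiar from the CORDIC algorithm (Volder, 1959). Put $\gamma=\eta/2$. We use two gates:
$$\operatorname{step}(y)=\operatorname{ReLU}(y/\gamma+1)-\operatorname{ReLU}(y/\gamma),\qquad \operatorname{sel}_U(a,y)=\operatorname{ReLU}\big(y+U(2a-1)\big)-Ua.\tag{7}$$
The first equals 1 for $y\ge0$ and 0 for $y\le-\gamma$. The second equals $ay$ for $a\in\{0,1\}$ and $|y|\le U$.

Let $y\in[0,2^\ell)$ have fractional part at most $1-\gamma$. For $j=\ell-1,\dots,0$, compute $a_j=\operatorname{step}(y-2^j)$ and replace $y$ by $y-2^ja_j$. This produces the binary digits of $\lfloor y\rfloor$ exactly, with two neurons per digit.

Put $\varepsilon=\eta/(10\ell Q)$. Choose dyadic approximations $\tilde\omega_{t,j}$ and $\tilde\xi_t$ with $O(b)$ bits and error at most $\varepsilon$. On input $z$, $\mathrm{MLP}^{(t)}$ performs two steps.

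1. It sets $\zeta=1$ and extracts the digits $x_j(z)$ one at a time. After each digit it replaces $\zeta$ by $\zeta+x_j(z)(\tilde\omega_{t,j}-1)\zeta$. Multiplication by a fixed complex number is linear, and $|\zeta|\le(1+\varepsilon)^{2\ell}\le2$. So each update takes two gates $\operatorname{sel}_8$.
2. It forms $Q\zeta+(1+i)\tilde\xi_t$. To each coordinate it adds $2^{\ell-1}$, computes the floor by digit extraction, and subtracts $2^{\ell-1}$.

If the input is $z_v^{(t)}$, then step 1 ends with $|\zeta-\chi_v^{(t)}|\le(1+\varepsilon)^{2\ell}-1\le4\ell\varepsilon$. Each coordinate formed in step 2 is thus within $4\ell\varepsilon Q+\varepsilon\le\eta/2$ of its ideal value. On the good event, it has the same floor as the ideal value and is more than $\gamma$ away from the integers. So the output is exactly $h_v^{(t)}$.

By induction on $t$, the GIN with these MLPs and $1+\epsilon=n$ reproduces the ideal process on the good event. This proves statements 1 to 3.

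Each MLP performs $O(\ell)$ operations on a constant number of real registers. A register is carried across a layer as $\operatorname{ReLU}(y)-\operatorname{ReLU}(-y)$. Hence the MLP has constant width and $O(b)$ neurons and non-zero parameters, all dyadic with $O(b)$ bits. ∎

### A.4. Proof of Theorem 3.5

(a) The map $\kappa$ of Lemma A.4 has at most $K=2^{(2(L-k)+1)s}$ values. No proper quadruple can be $\kappa$-constant. Lemma A.1 with $\Omega=\mathcal M$ therefore gives $K^{-3}\le2^{1-m^2}$, which is the claim.

(b) Put $d=L+1$ and $r=\lfloor n/(11d\,2^L)\rfloor$. The bound is trivial if $r=0$, so assume $r\ge1$. We use the gadget $B$ with $m=dr$.

Let $\Omega=\{0,1\}^{m\times r}$, and identify $\Omega^d$ with $\mathcal M$ by placing $d$ blocks side by side. Let $\kappa(X)$ list the masks of all nodes of $B(X)$ in all layers. This map has at most $2^{11ms}$ values.

Choose blocks $X_j^0,X_j^1$ for $1\le j\le d$ independently and uniformly. For $\sigma\in\{0,1\}^d$ put $X^\sigma=[X_1^{\sigma_1}\mid\dots\mid X_d^{\sigma_d}]$. Let $G$ be the disjoint union of the graphs $B(X^\sigma)$ with $|\sigma|=\sum_j\sigma_j$ even, and let $H$ be the union of those with $|\sigma|$ odd. Both have at most $2^L\cdot11m\le n$ nodes.

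*If $\kappa$ is constant on the box, then $\Phi(G)=\Phi(H)$.* With all masks fixed, induction on (1) shows that every layer-$t$ embedding is a fixed polynomial of degree at most $t$ in the entries of the adjacency matrix. Every edge of $B(X)$ meets exactly one column node, and the edges at a column node depend on at most one column of $X$. Hence the adjacency matrix of $B(X^\sigma)$ is an affine function of $\sigma$.

It follows that $\Phi(B(X^\sigma))$ is a polynomial of degree at most $L<d$ in $\sigma$. Each of its monomials omits a variable, so
$$\Phi(G)-\Phi(H)=\sum_\sigma(-1)^{|\sigma|}\,\Phi(B(X^\sigma))=0.$$

*The test almost always separates $G$ and $H$.* Call an index $i$ *good* if $X_j^0$ and $X_j^1$ differ in row $i$ for every $j$. The rows are independent, so no index is good with probability at most $(d\,2^{-r})^m$.

Let $i$ be good, and suppose a node of $H$ has the same round-2 color as row node $i$ of $B(X^{\mathbf 0})$. It has degree $m+1$, so it is not a column node. It has no neighbor of degree $4m+2$, so it is not a padding node, because all padding nodes are adjacent to the last column. It is therefore row node $i$ of some $B(X^\sigma)$ with $\sigma\ne\mathbf 0$, and $X^\sigma$ agrees with $X^{\mathbf 0}$ in row $i$. This contradicts the choice of $i$. Hence $G\not\simeq_{\mathrm{WL}^{(2)}}H$.

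If $\Phi$ is 2-expressive on $\mathcal G_n$, then $\kappa$ can be constant on the box only when no index is good. Lemma A.1 gives
$$2^{-11ms\,2^d}\le(d\,2^{-r})^m.$$
Therefore
$$s\ge\frac{r-\log d}{22\cdot2^L}\ge\frac n{242\,d\,4^L}-\frac{1+\log d}{22\cdot2^L}\ge\frac n{242\,d\,4^L}-1.\qquad∎$$

### A.5. Proof of Proposition 3.6

**Lower bounds.** Theorem 3.5(b) with $L=2$ gives $S_2(\mathcal G_n)=\Omega(n)$.

In a one-layer GNN with $s$ neurons, a node of degree $d$ has input $(1,d)$. Suppose $\lfloor n/2\rfloor-1>2^{s+1}$. Then three of the degrees $1,\dots,\lfloor n/2\rfloor-1$ share a mask. By convexity, so do three consecutive degrees $d-1,d,d+1$ in this range.

Let $G$ consist of two stars with $d$ leaves each, and let $H$ consist of stars with $d-1$ and $d+1$ leaves. Both have $2d+2\le n$ nodes. Their degree multisets differ, but $\Phi(G)=\Phi(H)$ because the MLP is affine on these three inputs. Hence $S_1(\mathcal G_n)=\Omega(\log n)$.

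**Upper bounds.** Put $\beta=2n$. All values below are integers from a finite set, so the gates (7) are exact with $\gamma=1$ and sufficiently large $U$.

Given the binary digits $a_j$ of an integer $x$, we can compute $\beta^x$ with one neuron per digit. Start from $\zeta=1$ and replace $\zeta$ by $\zeta+a_j(\beta^{2^j}-1)\zeta$ for each $j$.

The first layer extracts the digits of $\deg v$ and outputs $\beta^{\deg v}$, using $O(\log n)$ neurons. The base-$\beta$ digits of the readout count the nodes of each degree. Thus $S_1(\mathcal G_n)=O(\log n)$.

The second layer reads
$$y=n\beta^{\deg v}+\sum_{u\in\mathcal N(v)}\beta^{\deg u}.$$
The coefficients in this sum total at most $2n-1<\beta$, so no carries occur. Thus $y$ has $n$ base-$\beta$ digits, their sum is less than $2n$, and they determine $c^{(2)}(v)$.

Repeat the following operation $3n$ times. Compute the bit $a=\operatorname{step}(y-\beta^{n-1})$. Replace $y$ by $y-\beta^{n-1}$ if $a=1$, and by $\beta y$ if $a=0$. The replacement equals $\beta y+a\big((1-\beta)y-\beta^{n-1}\big)$, so each repetition takes three neurons.

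The resulting bits list the digits of the original $y$ in unary, each followed by a zero, and then continue with zeros. They are therefore the binary digits of an integer $x_v$ that encodes $c^{(2)}(v)$ injectively. The layer outputs $\beta^{x_v}$, using $3n$ further neurons. The base-$\beta$ digits of the readout now count the nodes of each round-2 color. Hence $S_2(\mathcal G_n)=O(n)$. ∎
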